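# An almost common quadratic Lyapunov function leaves global stabilization by a linear switching rule undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarenkov (2018) proved that an explicit linear switching rule globally stabilizes a switched equilibrium of two subsystems $f^+,f^-$, provided that one quadratic Lyapunov function serves all the (shifted) convex combinations $\lambda f^++(1-\lambda)f^-$, $\lambda\in[0,1]$. In this paper we show that the question becomes undecidable when $[0,1]$ is replaced by $[0,1-\varepsilon]$. For every small $\varepsilon>0$ we construct a single affine switched system, of large dimension depending on $\varepsilon$, whose two matrices are Hurwitz and have the same spectrum. Given a quadratic Lyapunov function valid for $\lambda\in[0,1-\varepsilon]$, no algorithm can decide whether the associated linear rule globally stabilizes this system in the sense of Filippov. For cubic subsystems, under the same assumption and in a large fixed dimension, it is undecidable whether any globally stabilizing linear rule exists.

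**Keywords:** switched equilibrium, linear switching rule, Filippov system, undecidability

## 1. Introduction

Following Wicks et al [16], Bolzern and Spinelli [4] studied how switching can stabilize a point that is an equilibrium of neither subsystem. We place this point at the origin and consider

$$\dot x=f^\sigma(x),\qquad x\in\mathbb R^n,\quad \sigma\in\{-1,1\}. \tag{1}$$

Put $f_\lambda=\lambda f^++(1-\lambda)f^-$. The origin is a *switched equilibrium* if $f^\pm(0)\ne0$ and $f_{\lambda_0}(0)=0$ for some $\lambda_0\in(0,1)$. Let $V(x)=x^TPx$ with $P=P^T>0$. If $V'(x)f_{\lambda_0}(x)\le-\alpha\|x\|^2$ for some $\alpha>0$, then the nonlinear rule of [4],

$$\sigma(x)=\arg\min_{i\in\{-1,1\}}V'(x)f^i(x), \tag{2}$$

makes the origin globally asymptotically stable. Throughout the paper, stability refers to all Filippov solutions [7].

Makarenkov [11, Theorem 3.1] proved that (2) can be replaced by the linear rule

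$$\sigma(x)=\operatorname{sign}\langle x,Pf^-(0)\rangle \tag{3}$$

when $V$ is a common Lyapunov function of the two fields $f^\pm-f^\pm(0)$. For affine systems see also Deaecto et al [6]. This assumption is the case $\varepsilon=0$ of

$$V'(x)\big(f_\lambda(x)-f_\lambda(0)\big)\le-\alpha\|x\|^2\quad\text{for all }x\in\mathbb R^n,\ \lambda\in[0,1-\varepsilon]. \tag{$H_\varepsilon$}$$

Rule (2) thus needs the inequality for one value of $\lambda$, while the theorem on rule (3) asks for all values. One would like an exact criterion for (3) that covers the cases in between.

In this paper we prove that no computable criterion of this kind exists, however small $\varepsilon>0$ is. For one fixed affine system

$$f^\pm(x)=A^\pm x+b^\pm, \tag{4}$$

which depends on $\varepsilon$, it is undecidable which rational matrices $P$ satisfying $(H_\varepsilon)$ make (3) globally stabilizing (Theorem 3.1). For cubic subsystems satisfying $(H_\varepsilon)$, the existence of any globally stabilizing linear rule is undecidable (Theorem 4.1). In contrast, for Hurwitz affine subsystems, giving up strictness at the single value $\lambda=1$ leaves a one-line criterion (Proposition 3.1).

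We recall the closest results on undecidability. Blondel and Tsitsiklis [3] proved that stability is NP-hard for discrete-time systems with two linear pieces. Blondel et al [1, 2] proved undecidability for piecewise affine and saturated linear systems, with no bound on the number of pieces. Recently, undecidability was established for Lyapunov stability of polynomial fields [10], for global asymptotic stability of homogeneous polynomial fields [13], and for uniform stability under arbitrary switching [17].

The sources of difficulty in those works are absent from Theorem 3.1. There are two fixed affine pieces and one hyperplane. The linear parts are exponentially stable under arbitrary switching. In every instance that we construct, the origin is locally asymptotically stable, and (2) stabilizes it globally with the same $V$.

Section 2 encodes Turing machines by 22 affine instructions. Section 3 proves the main result by placing these instructions in the switching hyperplane and then finding a matrix $P$ that produces this hyperplane. Section 4 applies the result to the design problem. Limitations are discussed in Section 5, and a standard stability criterion is proved in the Appendix.

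## 2. The idea of Hooper [9] and Blondel et al [1, 2]

A Turing machine $\mathcal M$ is *mortal* if it halts from every configuration, with arbitrary state and arbitrary infinite tape. Hooper [9] proved that mortality is undecidable. Blondel et al transfer this to stability by storing the tape in real numbers, as in Moore [12]. We need a version in which neither the number of affine maps nor their linear parts depend on $\mathcal M$.

Consider two infinite binary stacks and eight *commands*: push a given bit on a given stack, or pop a given bit from it. A pop can be executed only if that bit is on top. Encode the states and tape symbols of $\mathcal M$ by distinct binary blocks of equal length. The first stack holds the tape to the left of the head. The second holds the state, followed by the rest of the tape.

A step of $\mathcal M$ pops three blocks (state, scanned symbol, left neighbour) and pushes three blocks. The possible steps therefore form a finite list of nonempty command words $w_1,\dots,w_l$. The machine is immortal if and only if some infinite concatenation of these words can be executed on some pair of stacks. For the "if" part, replace the blocks that are never popped by blanks.

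Add three letters $\mathtt B,\mathtt E,\mathtt S$ to the commands, number the eleven letters $0,\dots,10$, and write

$$a_1a_2\cdots a_\ell=\mathtt Bw_1\mathtt E\,\mathtt Bw_2\mathtt E\cdots\mathtt Bw_l\mathtt E\,\mathtt S.$$

The maps $\rho_a(v)=(v+5a)/64$, $a=0,\dots,10$, send $[-2,2]$ to pairwise disjoint subintervals of $[-1,1]$. Put $\rho=\rho_{a_1}\circ\dots\circ\rho_{a_\ell}$ and $\gamma=\rho(0)$.

An *instruction* is a pair $(L,R)$ of invertible affine maps of $\mathbb R^5$, which we write coordinatewise as $Lz\to Rz$. The five coordinates are called mode, clock, table, and two stacks. "Tick" means $20z_2\to20z_2+1/\ell$, and "read $a$" means $\rho_a(z_3)\to z_3$.

| type | mode | clock | table |
|---|---|---|---|
| 1 | $z_1\to z_1$ | tick | $z_3\to(z_3+\gamma)/2$ |
| 2 | $z_1\to5+z_1$ | $10+z_2\to-10+z_2$ | $z_3\to z_3$ |
| 3 | $5+z_1\to5+z_1$ | tick | read a letter other than $\mathtt S$ |
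| 4 | $5+z_1\to10+z_1$ | tick | read $\mathtt B$ |
| 5 | $10+z_1\to10+z_1$ | tick | read a command |
| 6 | $10+z_1\to z_1$ | $20z_2\to-10+z_2$ | read $\mathtt E$ |

An instruction of type 5 also performs the command it reads. On the relevant stack coordinate, pushing the bit $\beta$ is $z_i\to\rho_\beta(z_i)$ and popping it is $\rho_\beta(z_i)\to z_i$. In all other cases the stack coordinates are $z_i\to z_i$.

This gives 22 instructions $(L_q,R_q)$. They depend on $\mathcal M$ only through the bounded constants $\gamma$ and $1/\ell$. Let $|z|$ denote the maximum norm. For $m\in\{1,2\}$, an *$m$-run* is a sequence $(q_i,z^i)$ with

$$|z^i|\le m,\qquad R_{q_i}z^i=L_{q_{i+1}}z^{i+1}.$$

**Lemma 2.1.** (ideas of [1, 12])

1) A computation of $\mathcal M$ with $T\le\infty$ steps gives a 1-run of length at least $T$.
2) If an infinite 2-run exists, then $\mathcal M$ is immortal.

**Proof. Part 1.** Encode a stack $\beta_1\beta_2\cdots$ by $\lim_j\rho_{\beta_1}\circ\dots\circ\rho_{\beta_j}(0)$. Start with mode $0$, clock in $[-11,-9]$ and table in $[-1,1]$. After $20\ell$ instructions of type 1 the clock is in $[9,11]$. The table is then within $64^{-\ell}$ of $\gamma$, so it equals $\rho(v)$ with $|v|\le1$.

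Apply type 2, skip to the required word by type 3, and execute it by types 4, 5 and 6. This takes at most $\ell$ further ticks and restores the starting conditions. Repeat for each step of $\mathcal M$.

**Part 2.** The intervals of radius 2 about $0,5,10$ are disjoint, so the mode coordinate forces types 2 and 6 to alternate. The clock stays in $[-40,40]$, so both types occur infinitely often.

Between type 6 and the next type 2 the clock gains at least 16. Hence type 1 is applied at least $16\ell$ times, and the table becomes $\rho(v)$ with $|v|\le1$. Since the intervals $\rho_a([-2,2])$ are disjoint, the letters read next are $a_1,a_2,\dots$ in this order. The letter $\mathtt S$ cannot be read. So exactly one word $w_i$ is performed before the next type 6, and a tail of the run performs an infinite concatenation of the $w_i$.

In this tail, let $\beta_1,\dots,\beta_j$ (top first) be the bits pushed on a stack and not yet popped. By induction the stack coordinate equals $\rho_{\beta_1}\circ\dots\circ\rho_{\beta_j}(v)$ with $|v|\le2$. If $j\ge1$, only $\beta_1$ can be popped. The bits popped when $j=0$ define initial stacks on which the concatenation can be executed. ∎

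## 3. The main result

**Theorem 3.1.** *For every rational $\varepsilon\in(0,1/2)$ there are $n$ and an affine switched system (4) in $\mathbb R^n$, with rational coefficients, that has the following properties.*

1) *The origin is a switched equilibrium with $\lambda_0=1/(2+2\varepsilon)$. The matrices $A^+$ and $A^-$ are lower triangular with the same negative diagonal.*
2) *An algorithm assigns to every Turing machine $\mathcal M$ a rational matrix $P=P^T>0$ that satisfies $(H_\varepsilon)$ with $\alpha=1/(2n)$. These matrices form a bounded set.*
3) *With this $P$, rule (3) makes the origin locally asymptotically stable. It makes the origin globally asymptotically stable if and only if $\mathcal M$ is mortal.*

Note that if $f^+$ is replaced by $(1-\varepsilon)f^++\varepsilon f^-$, then all these rules become globally stabilizing, by [11].

To prove the theorem, put $u^-=-1$, $u^+=1+2\varepsilon$, $u_0=1+\varepsilon$, and

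$$\mathcal U(y)=\{u^-\}\ \text{ for }y>0,\qquad \mathcal U(0)=[u^-,u^+],\qquad\mathcal U(y)=\{u^+\}\ \text{ for }y<0.$$

Consider the chain of filters

$$\dot\xi_j=\nu_j(\xi_{j-1}-\xi_j),\quad j=1,\dots,15,\qquad \xi_0=u, \tag{5}$$

where $\nu_j=1/j$ for $j\le14$, and $\nu_{15}=\nu\in(0,1/14)$ is rational. Let $v(\xi)\in\mathbb R^n$ be the vector of monomials $\xi^k=\xi_1^{k_1}\cdots\xi_{15}^{k_{15}}$ with $1\le\deg k\le d_*$, where $\deg k=\sum k_j$. The constants $\nu$ and $d_*$ will be fixed in Lemma 3.3.

We use Carleman linearization (see [5]). Let $e_j$ be the unit multi-indices, $e_0=0$, $k^j=k-e_j+e_{j-1}$ and $\Lambda_k=\sum_jk_j\nu_j$. Along (5), the coordinates $x_k$ of $x=v(\xi)$, with $r=x_{e_1}$, satisfy

$$\dot r=u-r,\qquad \dot x_k=\Lambda_k(\bar x_k-x_k),\quad \bar x_k=\frac1{\Lambda_k}\Big(k_1u\,x_{k^1}+\sum_{j\ge2}k_j\nu_jx_{k^j}\Big)\quad(k\ne e_1). \tag{6}$$

Terms with $k_j=0$ are omitted. We regard (6) as a system $\dot x=A(u)x+ub$ on all of $\mathbb R^n$, where $b$ is the unit vector of the coordinate $r$. The system of Theorem 3.1 is

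$$A^\pm=A(u^\pm),\qquad b^\pm=u^\pm b.$$

Order the coordinates by the weight $\sum_j jk_j$. Then $A(u)$ is lower triangular with diagonal entries $-\Lambda_k$. After a diagonal rescaling, its symmetric part is negative definite for all $u\in[u^-,u^+]$. Therefore

$$\dot x=A(u(t))x\ \text{ is exponentially stable, uniformly over measurable }u(t)\in[u^-,u^+]. \tag{7}$$

With $c=Pb$, the Filippov solutions under rule (3) are the solutions of

$$\dot x=A(u)x+ub,\qquad u\in\mathcal U(c^Tx). \tag{8}$$

The first lemma gives a family of hyperplanes that come from an almost common Lyapunov function. For a polynomial $Q=\sum Q_k\xi^k$ put $\|Q\|_*=\sum(2\deg k+3)|Q_k|$.

**Lemma 3.1.** Let $Q$ be a rational polynomial of degree less than $d_*$ with $Q(0)=1$ and $\|Q-1\|_*\le1/2$. Define $c$ by $c^Tv(\xi)=\xi_1Q(\xi)$. Then one can compute a rational $P=P^T>0$, bounded in terms of $\nu$ and $d_*$, such that

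$$Pb=c,\qquad 2x^TPA(u)x\le-\frac{\|x\|^2}{2n}\quad\text{for }|u|\le1.$$

**Proof.** Derivatives are taken along $\dot x=A(u)x$ with $|u|\le1$, so $\dot r=-r$. Define quadratic forms, none of which involves $r$, by induction on the weight:

$$S_{e_1}=0,\qquad\bar S_k=\frac1{\Lambda_k}\sum_jk_j\nu_jS_{k^j},\qquad S_k=\bar S_k+\frac{x_k^2}{\Lambda_k}.$$

By convexity, $\bar x_k^2\le\Lambda_k^{-1}\sum_jk_j\nu_jx_{k^j}^2$. Also $\frac d{dt}(x_k^2/\Lambda_k)=2x_k\bar x_k-2x_k^2\le\bar x_k^2-x_k^2$. Induction gives

$$\tfrac d{dt}\bar S_k\le r^2-\bar x_k^2,\qquad\tfrac d{dt}S_k\le r^2-x_k^2.$$

Furthermore,

$$\big|\tfrac d{dt}(2rx_k)\big|=\big|2\Lambda_kr\bar x_k-2(\Lambda_k+1)rx_k\big|\le\Lambda_k(r^2+\bar x_k^2)+(\Lambda_k+1)(r^2+x_k^2).$$

Define $V=x^TPx$ by

$$V=r^2+\sum_{k\ne e_1}\Big(2c_krx_k+|c_k|\big(\Lambda_k\bar S_k+(\Lambda_k+1)S_k\big)+\frac{S_k}{2n}\Big).$$

Then $Pb=c$, because $c_{e_1}=1$. Since $\Lambda_k\le\deg k$, the assumption on $Q$ gives $\sum_{k\ne e_1}(2\Lambda_k+1)|c_k|\le1/2$. Hence

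$$\dot V\le-2r^2+2r^2\sum_{k\ne e_1}(2\Lambda_k+1)|c_k|+\frac{r^2}2-\frac1{2n}\sum_{k\ne e_1}x_k^2\le-\frac{\|x\|^2}{2n}.$$

Finally, $P>0$ because $A(0)$ is Hurwitz. ∎

We will take $Q\ge0$. Where $Q>0$, the feedback $u\in\mathcal U(\xi_1Q(\xi))$ simply drives $\xi_1$ to zero. Where $Q=0$, every control in $[u^-,u^+]$ is allowed. So the machine has to be built into the zero set of $Q$.

Put $\eta=(\xi_{15}-u_0)/\nu$. System (5) is equivalent to

$$u=u_0+\chi_\nu(d/dt)\,\eta,\qquad\chi_\nu(s)=(s+\nu)\prod_{j=1}^{14}(1+js).$$

The jet $J=(J_0,\dots,J_{14})=(\eta,\dot\eta,\dots,\eta^{(14)})$ is an invertible affine function $J(\xi)$ of the state. Since $J_1=\xi_{14}-\xi_{15}$, the components $J_1,\dots,J_{14}$ are linear forms in $\xi$ whose coefficients stay bounded as $\nu\to0$.

Each instruction will be represented by a family of polynomial signals $\eta$. For an integer $d\ge29$, let $\Theta$ be the real vector space of parameters $\theta=(\iota,(\psi_{qi}))$. Here $\iota:\mathbb R^5\to\mathbb R^{15}$ is an affine map, and $\psi_{qi}$ is a polynomial of degree at most $d+i$, for $1\le q\le22$ and $0\le i\le5$. With $z_0=1$, define

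$$\phi_q(t,z)=h_q(t,z)+t^{15}(1-t)^{15}\sum_{i=0}^5z_i\psi_{qi}(t),$$

where $h_q(\cdot,z)$ is the polynomial of degree at most 29 with jet $\iota(L_qz)$ at $t=0$ and jet $\iota(R_qz)$ at $t=1$. Put

$$\Phi_q=(\phi_q,\partial_t\phi_q,\dots,\partial_t^{14}\phi_q),\qquad U_q=\chi_\nu(\partial_t)\phi_q.$$

These are linear in $\theta$ and affine in $z$, and

$$\Phi_q(0,z)=\iota(L_qz),\qquad\Phi_q(1,z)=\iota(R_qz). \tag{9}$$

For a triple $p=(q,t,z)$, real or complex, write $\Phi(p)=\Phi_q(t,z)$. Call $p$ an *end* if $t=0$ or $t=1$. Its *value* is then $L_qz$ or $R_qz$, respectively. Two triples are *equivalent* if they coincide or are ends with the same value. Equivalent triples have the same image under $\Phi$. The following two facts hold over $\mathbb R$ and, with complex $\theta$, over $\mathbb C$.

- **(S1)** For fixed $q$ and $t$, a suitable $\theta$ makes $\Phi_q(t,\cdot)$ any prescribed affine map.
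- **(S2)** For inequivalent $p,p'$, a suitable $\theta$ gives $(\Phi(p),\Phi(p'))$ any prescribed value.

Indeed, first choose $\iota$ to meet the requirements at ends. For $t\ne0,1$, multiplication by $t^{15}(1-t)^{15}$ is invertible on jets, and the jets of each $\psi_{qi}$ can be prescribed at any two points. This gives (S1), and also (S2) when $(q,t)\ne(q',t')$. In the remaining case $z\ne z'$, and (S2) follows from (S1).

We use these facts through a dimension count, as in the embedding theorem of Takens [14].

- **(G)** Let $X$ be semialgebraic. Let $F(\theta,p)$ be a polynomial map that is affine and surjective in $\theta$ for each $p\in X$. Let $Y$ be a semialgebraic subset of its target, of codimension greater than $\dim X$. Then the $\theta$ for which $F(\theta,X)$ meets $Y$ are nowhere dense in $\Theta$.

This holds because $\{(\theta,p):F(\theta,p)\in Y\}$ has dimension less than $\dim\Theta$. The same count applies over $\mathbb C$, with constructible sets and complex dimensions. The exceptional $\theta$ then lie in a proper complex algebraic set, whose real points are nowhere dense.

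**Lemma 3.2.** There are $d\ge29$, $\bar\nu\in(0,1/14)$, $C>0$ and a closed ball $\Theta_0\subset\Theta$ with rational centre and positive rational radius, all depending only on $\varepsilon$, such that the following hold for all $\mathcal M$, $q$, $\theta\in\Theta_0$ and $\nu\le\bar\nu$.

1) If $z\in\mathbb R^5$ and $|z|\le1$, then $|U_q(t,z)|\le\varepsilon$ for all $t\in[0,1]$.
2) If $z\in\mathbb R^5$ and $U_q(t,z)\le\varepsilon$ for all $t\in[0,1]$, then $|z|\le2$.
3) With $\pi J=(J_1,\dots,J_6)$, one has $|t|+|z|\le C(1+|\pi\Phi_q(t,z)|)$ for all $(t,z)\in\mathbb C^6$.

**Proof. Parts 1 and 2.** Choose smooth functions $\beta_1,\dots,\beta_5$ with disjoint compact supports in $(0,1)$ such that $g_i=\chi_0(d/dt)\beta_i$ satisfies $\max g_i=-\min g_i=3\varepsilon/4$. A multiple of a bump minus a disjoint translate of that bump will do.

Take $\iota=0$ and $\psi_{q0}=0$. For $i\ge1$ let $\psi_{qi}$ be a polynomial close to $\beta_i/(t^{15}(1-t)^{15})$ in $C^{15}[0,1]$, and take $d$ large enough to accommodate these polynomials. Recall that $\gamma$ and $1/\ell$ are bounded. So for all $\theta$ in a neighbourhood $\Theta_1$ of this parameter, all small $\nu$ and all $\mathcal M$,

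$$\Big|U_q(t,z)-\sum_{i=1}^5z_ig_i(t)\Big|\le\frac\varepsilon8(1+|z|),\qquad t\in[0,1].$$

The sum has maximum $3\varepsilon|z|/4$ and minimum $-3\varepsilon|z|/4$. This proves Part 1, and gives $|z|\le9/5$ in Part 2.

**Part 3.** The $6\times5$ matrix $\partial_z\pi\Phi_q$ depends on $t$ and $\theta$, but not on $z$ or $\mathcal M$. Matrices of rank less than 5 have codimension 2. By (S1) and (G), there is a rational $\theta_*\in\Theta_1$ for which the rank is 5 for all $q$ and all $t\in\mathbb C$, and each $\psi_{qi}$ has degree exactly $d+i$.

Near $\theta_*$, the coefficient of $z_i$ in $\phi_q$ has degree $d_i=30+d+i$ in $t$. Its leading coefficient $\kappa_i$ is bounded away from zero. Uniformly in $\theta$ and $\mathcal M$,

$$t^j\partial_t^j\phi_q=\sum_{i=0}^5\big(d_i(d_i-1)\cdots(d_i-j+1)+O(1/|t|)\big)\,\kappa_iz_it^{d_i},\qquad j=1,\dots,6.$$

The limiting $6\times6$ matrix is row equivalent to $(d_i^{\,j})$, so it is invertible. Hence $|z_i||t|^{d_i-6}\le C|\pi\Phi_q|$ for $i=0,\dots,5$ whenever $|t|$ exceeds some $t_0\ge1$. Since $z_0=1$, this is the required estimate for $|t|>t_0$. For $|t|\le t_0$ it follows from the rank condition and compactness, if $\Theta_0\subset\Theta_1$ is a small enough ball about $\theta_*$. ∎

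Define

$$Z=\Big\{\xi\in\mathbb R^{15}:\ J(\xi)\in\bigcup_q\Phi_q(\mathbb C^6)\Big\}.$$

We need a polynomial that vanishes exactly on $Z$ and is nevertheless close to the constant 1. This is the purpose of the slow filter $\xi_{15}$.

**Lemma 3.3.** There are a rational $\nu\in(0,\bar\nu]$ and an integer $d_*$, depending only on $\varepsilon$, with the following property. From $\mathcal M$ and a rational $\theta\in\Theta_0$ one can compute a polynomial $Q\ge0$ that satisfies the assumptions of Lemma 3.1 and has real zero set $Z$.

**Proof.** All bounds below are independent of $\mathcal M$ and $\theta$.

**Step 1.** By Lemma 3.2(3), the polynomial maps $\Phi_q:\mathbb C^6\to\mathbb C^{15}$ and $(\phi_q,\pi\Phi_q):\mathbb C^6\to\mathbb C^7$ are proper. Their images are therefore closed irreducible varieties of dimension 6. By Bézout's inequality, both have degree at most $\Delta=(d+36)^6$.

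An irreducible affine variety of degree at most $\Delta$ is the common zero set of polynomials of degree at most $\Delta$ [8, Proposition 3]. So $\Phi_q(\mathbb C^6)$ is cut out by a basis $\{g_{qi}\}$ of the space of polynomials $g$ with $\deg g\le\Delta$ and $g\circ\Phi_q=0$. Linear algebra gives a rational basis, which we scale to have coefficients in $[-1,1]$.

**Step 2.** The second image is a hypersurface. Its equation of least degree,

$$\mu_q=\sum_{i=0}^{D_q}m_i(\pi J)\,J_0^i,\qquad m_{D_q}\not\equiv0,$$

is also found by rational linear algebra. By Lemma 3.2(3), the roots $J_0$ are bounded when $\pi J$ is bounded. Hence so are the ratios $m_i/m_{D_q}$.

At a zero of $m_{D_q}$ all the $m_i$ would therefore vanish, and every $J_0$ would be a root. This is impossible. So $m_{D_q}$ is a constant, which we normalize to 1, and $1\le D_q\le\Delta$. Cauchy's estimates on the polydisc $|\pi J|\le1$ now bound all the coefficients of $\mu_q$.

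**Step 3.** The polynomial

$$\Pi(J)=\prod_{q=1}^{22}\Big(\mu_q^{\,2(\Delta+1)!/D_q}+\sum_ig_{qi}^2\Big)$$

is nonnegative on $\mathbb R^{15}$, with zero set $J(Z)$. It does not depend on $\nu$, and its degree and coefficients are bounded. It is monic in $J_0$, of even degree $D=44(\Delta+1)!$.

Put $w=\xi_{15}/u_0$, so that $J_0=u_0(w-1)/\nu$. For even $N$ the polynomial $1+w+\dots+w^N$ has no real zeros. Hence

$$\widetilde Q(\xi)=(\nu/u_0)^D\,\Pi(J(\xi))\,(1+w+\dots+w^N)^D$$

is nonnegative with zero set $Z$. For fixed $N$ its degree is bounded, and coefficientwise

$$\widetilde Q=(1-w^{N+1})^D+O(\nu).$$

Since $u_0>1$,

$$\|(1-w^{N+1})^D-1\|_*\le\big(2D(N+1)+3\big)\big((1+u_0^{-N-1})^D-1\big)\to0\quad\text{as }N\to\infty.$$

Fix an even $N$ that makes this at most $1/4$. Then fix $\nu$ so small that $\widetilde Q(0)>0$ and $Q=\widetilde Q/\widetilde Q(0)$ satisfies $\|Q-1\|_*\le1/2$. Finally, take $d_*$ larger than the bound on $\deg Q$. ∎

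The switched system is now fixed. The remaining freedom in $\theta$ is used to exclude unintended solutions. Let $\Psi^u_s$ be the time-$s$ map of (5) with constant control $u$, written in the coordinates $J$.

**Lemma 3.4.** From $\mathcal M$ one can compute a rational $\theta\in\Theta_0$ such that:

1) $\Phi(p)\ne\Phi(p')$ for inequivalent complex triples $p,p'$;
2) $\Psi^0_{s'}\Psi^{u}_s\Phi(p)\ne\Phi(p')$ for all real triples $p,p'$, all $u\in\{u^-,u^+\}$, and all $s,s'\ge0$ with $s+s'>0$;
3) each map $\hat\Phi_q=(\phi_q,\dots,\partial_t^{13}\phi_q):\mathbb R^6\to\mathbb R^{14}$ is an immersion.

**Proof.** We show that each property fails only on a nowhere dense set of $\theta$.

**Part 1.** There are 15 equations and 12 complex parameters. Apply (S2) and (G).

**Part 2.** The $\nu_j$ are distinct rationals. If $K$ is their common denominator, then $\Psi^0_{s'}\Psi^u_s$ is an affine map whose coefficients are rational polynomials in $e^{-s/K}$ and $e^{-s'/K}$. With these two variables we have 15 equations and 14 real parameters.

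For inequivalent triples, surjectivity in $\theta$ follows from (S2). For equivalent triples it follows from (S1), because the linear part of $\Psi^0_{s'}\Psi^u_s$ does not have the eigenvalue 1. Apply (G).

**Part 3.** The vector $\partial_t\hat\Phi_q$ consists of the last 14 components of $\Phi_q$. By (S1), the $14\times6$ Jacobian of $\hat\Phi_q$ at a given point can therefore be prescribed arbitrarily. Matrices of rank less than 6 have codimension $9>6$. Apply (G).

Consequently, $\Theta_0$ contains rational points with all three properties. For a given rational $\theta$ the properties are first-order statements over the reals with rational coefficients, so they are decidable [15]. Enumerate the rational points of $\Theta_0$ until one passes. ∎

From now on $\theta$ is given by Lemma 3.4 and $Q$ by Lemma 3.3. If $\Phi(p)$ is real, then $p$ is equivalent to its complex conjugate, and so $p$ is real. Thus $J(Z)=\bigcup_q\Phi_q(\mathbb R^6)$. Also $Q\ge1/2$ on $[-1,1]^{15}$, so $Z$ does not meet this cube.

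**Lemma 3.5.** Consider system (5) with $u\in\mathcal U(\xi_1Q(\xi))$.

1) A 1-run of length $T\le\infty$ gives a solution that stays in $Z$ for time $T$. It is bounded by a constant depending only on $\varepsilon$.
2) If some nonzero solution is defined and bounded on all of $\mathbb R$, then an infinite 2-run exists.

**Proof. Part 1.** Put $\eta(i+t)=\phi_{q_i}(t,z^i)$ for $t\in[0,1]$ and $i=0,1,\dots$. By (9), $\eta\in C^{14}$, and its jet lies in $J(Z)$. By Lemma 3.2(1), the control $u_0+U_{q_i}$ lies in $[1,u^+]\subset\mathcal U(0)$. The bound holds because $\Theta_0$ is compact.

**Part 2.** On a time interval where $\xi\notin Z$ we have $u\in\mathcal U(\xi_1)$. There $|\xi_1|$ decreases at rate at least 1, under a constant control $u^\pm$, until it vanishes. After that $\xi_1=0$ and $u=0$. By Lemma 3.4(2), a solution that leaves $Z$ never returns. So the set $I$ of times spent in $Z$ is a closed interval or is empty.

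Suppose that $I$ is empty or bounded below. On $(-\infty,\inf I)$, boundedness forces $\xi_1=0$ and $u=0$, and then $\xi=0$. Since $0\notin Z$, the set $I$ is empty and the solution is zero, a contradiction. Hence $I$ contains a left half-line. Taking a limit of time shifts (see the Appendix), we obtain a bounded solution that lies in $Z$ for all $s\in\mathbb R$. Let $J(s)$ be its jet.

Consider a maximal open interval on which $J(s)\notin\iota(\mathbb R^5)$. By Lemma 3.4(1), on this interval $J(s)=\Phi_q(t(s),z(s))$ for a unique triple. The triple depends continuously on $s$, by uniqueness and Lemma 3.2(3). In particular $q$ is constant.

The function $(J_0,\dots,J_{13})$ is $C^1$, with derivative $(J_1,\dots,J_{14})=\partial_t\hat\Phi_q$. By Lemma 3.4(3), $t(s)$ and $z(s)$ are $C^1$, and the identity

$$\partial_t\hat\Phi_q\,(\dot t-1)+\partial_z\hat\Phi_q\,\dot z=0$$

gives $\dot t=1$ and $\dot z=0$. Since $t(s)$ is bounded by Lemma 3.2(3), the interval is finite. At both endpoints $J\in\iota(\mathbb R^5)$, so $t\in\{0,1\}$ there by Lemma 3.4(1). Thus the interval has length 1, and $t$ runs from 0 to 1. The constraint $u\le u^+$ and Lemma 3.2(2) give $|z|\le2$.

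The solution cannot remain in $\iota(\mathbb R^5)$ on an interval. Otherwise $J(s)=\Phi_1(0,z(s))$ with $z\in C^1$, and the same differentiation gives $\partial_t\hat\Phi_1=\partial_z\hat\Phi_1\dot z$. This contradicts Lemma 3.4(3).

The intervals of length 1 therefore follow one another without gaps. At each common endpoint, Lemma 3.4(1) gives $R_qz=L_{q'}z'$. This is an infinite 2-run. ∎

The last ingredient is a standard criterion, whose proof is in the Appendix.

**Lemma 3.6.** If zero is the only solution of (8) that is defined and bounded on all of $\mathbb R$, then the origin is globally asymptotically stable for (8).

**Proof of Theorem 3.1. Parts 1 and 2.** We have $f_\lambda(x)=A(u)x+ub$ with $u=-1+\lambda(2+2\varepsilon)$. This $u$ vanishes at $\lambda_0$, and lies in $[-1,1]$ for $\lambda\in[0,1-\varepsilon]$. Given $\mathcal M$, compute $\theta$, $Q$ and $P$ by Lemmas 3.4, 3.3 and 3.1. Lemma 3.1 gives $(H_\varepsilon)$ and the bound on $P$.

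**Part 3.** Put $y=c^Tx$. Along (8),

$$\dot y=u+c^TA(u)x,\qquad\dot V=2x^TPA(u)x+2uy,\qquad uy\le0.$$

Let $\|x\|$ be small. Where $y\ne0$, the derivative of $V+|y|$ is at most $-1/2$. At almost every time with $y=0$ we have $\dot y=0$. Then $|u|\le1$, and the derivative is at most $-\|x\|^2/(2n)$. So $V+|y|$ is a strict local Lyapunov function.

Suppose that $\mathcal M$ is immortal. Lemmas 2.1 and 3.5 give a solution $\xi(t)\in Z$ for all $t\ge0$. Then $x=v(\xi)$ solves (8) and $\|x(t)\|>1$, so the origin is not globally attracting.

Suppose that $\mathcal M$ is mortal, and let $x$ be a solution of (8) bounded on $\mathbb R$, with control $u$. Its coordinates of degree one form a bounded solution $\xi$ of (5). The difference $x-v(\xi)$ is a solution of the linear system in (7) that is bounded on $\mathbb R$, so it vanishes. Hence $c^Tx=\xi_1Q(\xi)$. Lemmas 3.5 and 2.1 give $\xi=0$, and so $x=0$. Lemma 3.6 completes the proof. ∎

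**Corollary 3.1.** For the system of Theorem 3.1 there is $R>0$ such that no computable function $T(P)$, defined on the rational $P>0$ satisfying $(H_\varepsilon)$, has the following property: whenever (3) is globally stabilizing, every solution with $\|x(0)\|\le R$ reaches the unit ball by time $T(P)$.

**Proof.** Let $R$ bound $v(\xi)$ along the solutions of Lemma 3.5(1). If such a function existed, $\mathcal M$ would be mortal exactly when it has no computation of more than $T(P)$ steps. This can be checked by a finite search, which contradicts [9]. ∎

The gap $\varepsilon$ in Theorem 3.1 cannot be shrunk to a single point.

**Proposition 3.1.** Let the origin be a switched equilibrium of (4), with $A^+$ Hurwitz. Let $P>0$ satisfy $PA^-+(A^-)^TP<0$ and $PA^++(A^+)^TP\le0$. Then (3) is globally stabilizing if and only if $\langle(A^+)^{-1}b^+,Pb^-\rangle\ne0$.

**Proof.** The condition says that the equilibrium of $f^+$ is off the switching hyperplane. It is necessary, since otherwise this equilibrium is a nonzero stationary solution.

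Conversely, every solution satisfies $\dot x=f_{\lambda(t)}(x)$ for some $\lambda(t)\in[0,1]$, and

$$\dot V=2\lambda x^TPA^+x+2(1-\lambda)x^TPA^-x+2x^TPf_\lambda(0).$$

All three terms are nonpositive. So the origin is stable and $V$ tends to a limit. If this limit is positive, a limit of time shifts is a bounded solution on $\mathbb R$ with $x\ne0$ and $\dot V=0$. The second term forces $\lambda=1$ almost everywhere, so this solution is the equilibrium of $f^+$. The third term then puts it on the hyperplane, a contradiction. ∎

## 4. Application to the design of linear switching rules

Theorem 3.1 concerns the particular rule (3). For nonlinear subsystems, which are the setting of [11], a free choice of the hyperplane does not restore decidability.

**Theorem 4.1.** *For every rational $\varepsilon\in(0,1/2)$ there are $n$ and an algorithm that assigns to every Turing machine $\mathcal M$ two cubic polynomial fields $\tilde f^\pm$ on $\mathbb R^n$ and a matrix $P>0$, all rational, such that:*

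1) *the origin is a switched equilibrium with $\lambda_0=1/(2+\varepsilon)$, and $(H_\varepsilon)$ holds, so that rule (2) is globally stabilizing;*
2) *a globally stabilizing rule $\sigma(x)=\operatorname{sign}(a^Tx+a_0)$, with real $a\ne0$ and $a_0$, exists if and only if $\mathcal M$ is mortal.*

**Proof.** Take $f^\pm$, $P$, $c$ and $\alpha$ from Theorem 3.1, applied with $\varepsilon/2$. Put $y=c^Tx$, $\kappa=\alpha\varepsilon/8$, $s=\kappa y$, and

$$\tilde f^+=(1-s)^2f^+,\qquad\tilde f^-=(1+s^2)f^-.$$

**Part 1.** The values at the origin are unchanged. For $\lambda\in[0,1-\varepsilon]$ put $\omega^+=\lambda(1-s)^2$ and $\omega^-=(1-\lambda)(1+s^2)$. Then

$$V'(x)\big(\tilde f_\lambda(x)-\tilde f_\lambda(0)\big)=2x^TP(\omega^+A^++\omega^-A^-)x-4\lambda u^+\kappa y^2+2(\lambda u^++\lambda-1)ys^2.$$

Since $(1-s)^2\le2(1+s^2)$, we have $\omega^+/(\omega^++\omega^-)\le1-\varepsilon/2$. So the first term is at most

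$$-\alpha(\omega^++\omega^-)\|x\|^2\le-\alpha\varepsilon(1+s^2)\|x\|^2.$$

The second term is nonpositive. Since $u^+\le2$ and $\|c\|^2\le2$, the third is at most

$$4\kappa y^2|s|\le2\kappa y^2(1+s^2)\le\tfrac12\alpha\varepsilon(1+s^2)\|x\|^2.$$

Thus $(H_\varepsilon)$ holds with the constant $\alpha\varepsilon/2$.

**Part 2.** Suppose that a rule of the stated form is globally stabilizing. The origin must be stationary, so $a_0=0$. The field $\tilde f^+$ vanishes on the hyperplane $c^Tx=1/\kappa$. A point of this hyperplane with $a^Tx\ge0$ would be a nonzero stationary solution. Hence $a^Tx<0$ on the whole hyperplane, and $a$ is a negative multiple of $c$. The only candidate is therefore rule (3).

Under this rule, the Filippov right-hand side is that of (8) multiplied by a continuous factor that is at least 1. The factor is $(1-s)^2$ for $s\le0$ and $1+s^2$ for $s\ge0$. Forward solutions of (8) are bounded, so the solutions of the two systems differ only by time changes of $[0,\infty)$ onto itself. The claim follows from Theorem 3.1. ∎

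## 5. Conclusions

The theorem of [11] cannot be extended to an exact computable criterion that is valid in all dimensions and covers $(H_\varepsilon)$ for some $\varepsilon>0$. In particular, no effectively constructed system of linear or polynomial matrix inequalities is such a criterion. This holds for rule (3) with affine subsystems, and for the existence of a linear rule with cubic subsystems.

The nonconvergent solutions that we construct slide along a set where both fields are tangent to the hyperplane. We make no claim about convergence from almost every initial condition under an ideal switch. These solutions do matter when either mode is allowed in a band $|c^Tx|\le\delta$, however thin.

To see this, let $(x,u)$ be such a solution and write $A(u)=A(0)+uB$. Let $u_\tau\in\{u^-,u^+\}$ be the pulse-width modulation of $u$ with period $\tau$, and let $x_\tau$ be a corresponding trajectory. Then $W(t)=\int_0^t(u_\tau-u)=O(\tau)$. The function $\zeta=x_\tau-x-W\,(Bx+b)$ satisfies $\dot\zeta=A(u_\tau)\zeta+O(\tau)$. By (7), for small $\tau$ and an open set of initial conditions, $x_\tau$ stays in the band and away from the origin forever.

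Two questions remain open. Our dimension is very large and depends on $\varepsilon$, and we do not know the least dimension in which the problem is undecidable. We also do not know whether Theorem 4.1 holds with affine subsystems. The system of Theorem 3.1 does not settle this: its triangular matrices have some other common quadratic Lyapunov function, and hence some stabilizing linear rule.

## 6. Appendix: a stability criterion in terms of bounded solutions

The differential inclusions in this paper are upper semicontinuous with nonempty compact convex values. Hence every uniformly bounded sequence of solutions has a subsequence that converges, uniformly on compact intervals, to a solution [7, §7].

**Proof of Lemma 3.6. Step 1.** By (7), all solutions of (8) satisfy $\|x(t)\|\le C(1+\|x(0)\|)$ for $t\ge0$. Suppose that solutions $x_i$ with bounded initial values satisfy $\|x_i(t_i)\|\ge\delta>0$, where $t_i\to\infty$. A subsequence of $x_i(t_i+\cdot)$ converges to a nonzero solution bounded on $\mathbb R$, a contradiction. So the origin attracts bounded sets uniformly.

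**Step 2.** Suppose that $x_i(0)\to0$ and $\|x_i(t_i)\|\ge\delta>0$ for some $t_i\ge0$. By Step 1 the $t_i$ are bounded. A subsequence of the $x_i$ then converges to a nonzero bounded solution that starts at the origin. Extending it by zero to negative times gives the same contradiction. So the origin is stable. ∎

## References

[1] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, Theoret. Comput. Sci. 255 (2001) 687–696.

[2] V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442–462.

[3] V. D. Blondel, J. N. Tsitsiklis, Complexity of stability and controllability of elementary hybrid systems, Automatica 35 (1999) 479–489.

[4] P. Bolzern, W. Spinelli, Quadratic stabilization of a switched affine system about a nonequilibrium point, Proc. American Control Conference (2004) 3890–3895.

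[5] R. W. Brockett, Volterra series and geometric control theory, Automatica 12 (1976) 167–176.

[6] G. S. Deaecto, J. C. Geromel, F. S. Garcia, J. A. Pomilio, Switched affine systems control design with application to DC–DC converters, IET Control Theory Appl. 4 (2010) 1201–1210.

[7] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

[8] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.

[9] P. K. Hooper, The undecidability of the Turing machine immortality problem, J. Symbolic Logic 31 (1966) 219–234.

[10] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

[11] O. Makarenkov, A linear state feedback switching rule for global stabilization of switched nonlinear systems about a nonequilibrium point, arXiv:1806.08844.

[12] C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990) 2354–2357.

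[13] I. O. Shevchenko, J. Liu, X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.

[14] F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898, Springer, 1981, 366–381.

[15] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[16] M. Wicks, P. Peleties, R. DeCarlo, Switched controller synthesis for the quadratic stabilisation of a pair of unstable linear systems, Eur. J. Control 4 (1998) 140–147.

[17] Uniform stability of continuous-time switched linear systems is undecidable, preprint, arXiv:2612.44214.
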